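# The Exact Cost of Retaining Every Provider with One Common Revenue Share

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pays all providers the same fraction of their revenue seems unable to help one struggling provider without paying the whole pool. We show that it can, in the cumulative-wealth departure model of Liu et al. (MobiHoc 2026), and we determine the cost.

Consider $n$ providers near break-even and an effective horizon $H$ polynomially larger than $n$. If each period's share is fixed before that period's requests arrive, keeping everyone costs $\Omega(\sqrt H)$ per provider in overpayment and rerouting. If the share may respond to the batch of requests, the optimal cost is $(\mathcal C^*+o(1))\sqrt n$, with an explicit constant that does not depend on $H$. The constant involves the first zero of the Airy function, a $2/3$-power mean of the providers' risks, and a one-dimensional Gaussian optimization. The lower bound covers all adaptive contract and rerouting policies, and an algorithm that never reroutes attains it. We also find a sharp threshold for the cost heterogeneity that one share can absorb. Above it, the optimal cost is $\Theta(H/\sqrt n)$.

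**Keywords:** contract design, provider retention, online vector balancing, mean-field control

## 1 Introduction

Crowdsensing markets, edge exchanges and creator programs often pay their suppliers one platform-wide share of revenue. Liu et al. [11] model such a platform with providers who accumulate earnings net of costs and may leave permanently when this wealth is low. They treat assignment as the lever that reaches individual providers, and the contract as the lever that pays everyone. Their survival guarantee gives each protected provider a positive margin in every period.

This suggests a question. *Can a single common share be aimed at individual providers, and what is the least it can cost to keep all of them?*

The share can be aimed because batches fluctuate. In some periods the poorer providers happen to receive more requests than usual. Raising the share in those periods and lowering it in the others moves money toward them, although all providers face the same rate at all times.

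Three difficulties stand between this observation and an exact answer. The first is dimension: one number per period must control $n$ wealth processes, and varying it adds noise to all of them. The second is that survival concerns the poorest provider at the worst time, which a mean-field limit does not see. The third is that the platform need not be stationary. It can lift the whole pool, alternate between regimes, or reroute requests, and a lower bound must cover all of these.

We address the first two by steering each provider's wealth along a diffusion that is repelled from zero. For the third we use a potential based on providers' ranks, which is unaffected when the pool is lifted. Our contributions are as follows.

- **The exact cost of retention.** We prove matching bounds, including the leading constant, for arbitrary bounded request values and finitely many provider classes (Theorems 3.3 and 3.4).
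- **A sharp heterogeneity threshold.** One share absorbs differences in break-even rates at cost $O(\sqrt n)$ exactly when their weighted Euclidean norm is below a Gaussian isoperimetric constant.
- **A separation by timing.** Shares fixed before the batch arrives cost $\Omega(\sqrt H)$, even with adaptive rerouting (Proposition 3.1). This is the timing used by SE-RW-UCB [11].

## 2 Model and Problem Formulation

### 2.1 System Model

There are $n$ providers, and $N$ i.i.d. requests arrive in each period. A request has a type $u$ and a default provider $I$, drawn from a stationary assignment. It yields a value $Y\in[0,1]$ if $I$ serves it. Let $\hat Y=\mathbb E[Y\mid u,I]$. For one batch, define

$$G_i=\sum_{k=1}^N Y_k\mathbf 1[I_k=i],\qquad \hat G_i=\sum_{k=1}^N \hat Y_k\mathbf 1[I_k=i],$$

$$\mu_i=N\,\mathbb E[Y;I=i],\qquad \sigma_i^2=N\,\mathbb E[Y^2;I=i],\qquad \hat\sigma_i^2=N\,\mathbb E[\hat Y^2;I=i].$$

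The platform knows the model and observes the past. In period $t$ it sees the types and default providers of the batch, and then announces one share $r_t\in[r_{\min},1]$, where $r_{\min}\ge0$. Settling the share after values are realized is the special case in which the type includes $Y$. A policy is *blind* if it chooses $r_t$ before seeing the batch.

The platform may also reroute any request to another provider, where it yields some value in $[0,1]$. Each rerouting costs a fixed $\Delta>0$, which represents lost matching quality.

We write $\langle a\rangle=n^{-1}\sum_i a_i$, and products and quotients of vectors are taken coordinatewise. Providers fall into finitely many classes, and class $j$ has $n_j=\phi_jn$ members, with $\phi_j>0$ fixed. Participation costs are

$$c_i=\bar r\mu_i+\frac{d_i}{\sqrt n},\qquad \bar r\in(r_{\min},1),\qquad \langle \mu d/\hat\sigma^2\rangle=0 .$$

The last condition says that $\bar r$ is the weighted least-squares break-even share. The numbers $\mu_i,\sigma_i,\hat\sigma_i>0$ and $d_i$ depend only on the class of $i$, and not on $n$. We measure cost heterogeneity by

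$$D=\langle d^2/\hat\sigma^2\rangle^{1/2}.$$

Theorem 3.3 shows that $n^{-1/2}$ is the critical scale for this heterogeneity.

### 2.2 Retention and Its Cost

We use the departure law of [11]. In each period, the wealth $W_{i,t}$ changes by $r_t$ times provider $i$'s realized revenue, minus $c_i$. The provider then leaves with probability $(1+e^{\kappa W_{i,t}})^{-1}$, where $\kappa>0$ is fixed. All providers start with the same buffer $W_0\in[\log^2 n,\,n^{1/4}]$.

We represent the discount factor $\delta$ by an independent terminal time $\tau$, unknown to the platform, with $\mathbb P(\tau=t)=(1-\delta)\delta^t$ for $t\ge0$. Its mean is $H=\delta/(1-\delta)$. For some fixed $\eta>0$, we assume

$$n^{1+\eta}\le H\le n^{1/\eta}.$$

Let $\mathcal A$ be the event that nobody leaves by time $\tau$, and let $Q_\tau$ count the reroutings up to that time. A sequence of policies is *retaining* if $\mathbb P(\mathcal A)\to1$ as $n\to\infty$. Its cost per provider is

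$$\mathcal C=\frac1n\,\mathbb E\Big[\sum_i (W_{i,\tau}-W_0)+\Delta Q_\tau\,;\ \mathcal A\Big].$$

The sum is the total paid in excess of participation costs, including any initial subsidy. Restricting to $\mathcal A$ prevents a policy from earning credit for underpayment on the rare paths where it loses providers.

## 3 Optimal Retention with a Common Share

### 3.1 Why the Share Must Respond to the Batch

**Proposition 3.1 (Blind shares).** *Every retaining sequence of blind policies has $\mathcal C=\Omega(\sqrt H)$.*

The proof is in Appendix A.3. The following heuristic explains what a responsive share adds. It parallels the one given for signed sums in [5].

Choose weights $a$ with $a\cdot\mu=0$ and $\langle\hat\sigma^2a^2\rangle=1$. The statistic $U=a\cdot\hat G/\sqrt n$ is then close to a standard normal variable $Z$. Paying the share $g(U)$ gives provider $i$ an extra drift of about

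$$\mathbb E[Zg(Z)]\,\hat\sigma_i^2a_i/\sqrt n.$$

The platform therefore controls all $n$ drifts, subject to one Euclidean budget. The price is that each provider's own revenue noise has variance $\mathbb E[g(Z)^2]\,\sigma_i^2$.

### 3.2 The Complete-Information Optimum

Let $\mathcal G$ be the set of measurable $g:\mathbb R\to[r_{\min},1]$ with $\mathbb Eg(Z)=\bar r$. Define

$$b(g)=\mathbb E[Zg(Z)],\qquad v(g)=\mathbb E[g(Z)^2],$$

$$D^*=\max_{g\in\mathcal G}b(g),\qquad \Gamma=\inf_{g\in\mathcal G:\ b(g)>D}\ \frac{v(g)}{\sqrt{b(g)^2-D^2}} .$$

**Proposition 3.2 (Shape of the share rule).** *Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then*

$$D^*=(1-r_{\min})\,\varphi\Big(\Phi^{-1}\Big(\frac{\bar r-r_{\min}}{1-r_{\min}}\Big)\Big).$$

*The infimum defining $\Gamma$ may be restricted to affine functions clipped to $[r_{\min},1]$.*

*Proof.* Consider the rule in $\mathcal G$ that jumps from $r_{\min}$ to $1$ at a threshold $z_0$. It maximizes $(z-z_0)g(z)$ pointwise, so it is the almost-everywhere unique maximizer of $b$. This gives the formula for $D^*$.

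For each slope $s\ge0$, choose the intercept $s_0$ so that the clipped version of $s_0+sz$ lies in $\mathcal G$. These rules move continuously in $L^2$ from the constant $\bar r$ toward the threshold rule. They therefore realize every value of $b$ in $[0,D^*)$. Each minimizes $g(z)^2-2(s_0+sz)g(z)$ pointwise, so it minimizes $v$ among rules with the same $b$. The threshold rule is their limit. ∎

Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Set

$$K=2(\alpha/3)^{3/2}=1.376\ldots,\qquad \gamma_i=(\sigma_i^2/\hat\sigma_i)^{2/3},\qquad \boxed{\ \mathcal C^*=K\,\Gamma\,\langle\gamma\rangle^{3/2}\ }$$

**Theorem 3.3 (Lower bound).** *Every retaining sequence of contract and rerouting policies satisfies the following.*

1. *If $D<D^*$, then $\liminf \mathcal C/\sqrt n\ge\mathcal C^*$.*
2. *If $D=D^*$, then $\mathcal C/\sqrt n\to\infty$.*
3. *If $D>D^*$, then $\mathcal C=\Omega(H/\sqrt n)$.*

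The proof is in Appendix A.4.

### 3.3 The Steering Algorithm

On $(0,\infty)$, let $\omega(x)$ be the positive multiple of $\mathrm{Ai}(x-\alpha)$ with $\int\omega^2=1$, and put $\psi_0=\omega'/\omega$. The diffusion with drift $\psi_0$ is the Ferrari–Spohn diffusion [4], whose stationary density is $\omega^2$. We make each provider's rescaled wealth imitate it.

The drift must first be regularized. Put $\Lambda=\log^2n$. Let $\iota:\mathbb R\to[1/(2\Lambda),2\Lambda]$ be smooth, nondecreasing and equal to the identity on $[1/\Lambda,\Lambda]$, with its first three derivatives bounded by a power of $\Lambda$. Define

$$\psi(x)=\psi_0(1)+\int_1^x\psi_0'(\iota(y))\,dy .$$

Let $\nu$ be the probability measure with density proportional to $\exp(2\int_1^x\psi)$.

Suppose $D<D^*$, and fix $\varepsilon>0$. Choose $g\in\mathcal G$ such that $b=b(g)>D$ and $v=v(g)$ satisfy $v/\sqrt{b^2-D^2}\le\Gamma+\varepsilon$. We may take $g$ smooth, with bounded derivatives and with values in a compact subinterval of $(r_{\min},1)$. To arrange this, mix a near-optimal rule with the constant $\bar r$ and apply the Ornstein–Uhlenbeck semigroup for a short time.

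The remaining parameters are

$$L_i=(1+\varepsilon)\,\gamma_i\, v\sqrt{\frac{\alpha\langle\gamma\rangle}{3(b^2-D^2)}},\qquad \theta=\min_i\frac{\varepsilon\mu_i}{2L_i},$$

$$T_1=\Big\lceil\frac{\sqrt n(\Lambda^2+\varepsilon)}{1-\bar r}\Big\rceil,\qquad T_2=\lceil n^{1+\eta/2}\rceil,\qquad e_t=(1-t/T_2)^+ .$$

**Algorithm 1 (Common-share steering).** The algorithm never reroutes.

*Phase 1.* Pay $r=1$ for $T_1$ periods.

*Phase 2.* Draw independent virtual positions $X_{i,0}\sim\nu$, and set $J=0$. For $t=0,1,\dots$, do the following.

1. Compute
$$\beta_i=\frac{v\sigma_i^2\psi(X_i)}{L_i},\qquad \bar\beta=\frac{\langle\mu\beta/\hat\sigma^2\rangle}{\langle\mu^2/\hat\sigma^2\rangle},\qquad a_i=\frac{\beta_i+d_i-\mu_i\bar\beta}{b\,\hat\sigma_i^2},\qquad s^2=\langle\hat\sigma^2a^2\rangle .$$
2. If $s^2>1$ or some $X_i\notin[-\theta,2\Lambda]$, abort and pay $\bar r$ from now on.
3. Observe the batch, draw a fresh standard normal $Z$, and announce
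$$r=g\big(a\cdot\hat G/\sqrt n+\sqrt{1-s^2}\,Z\big)-n^{-1/4}\operatorname{sgn}J .$$
4. Update
$$X_i\leftarrow X_i+\frac{r(G_i-\mu_i)}{L_i\sqrt n}+\frac{\mu_i\bar\beta-d_i}{L_in}+(e_{t+1}-e_t)X_{i,0},$$
$$J\leftarrow J+r-\bar r-\bar\beta/\sqrt n-\sqrt n\,\Lambda^2(e_{t+1}-e_t).$$

The full-subsidy opening is borrowed from [11]. Here it pays for starting the virtual positions in equilibrium, and the factor $e_t$ gradually removes the resulting offsets. The variable $J$ regulates the overall level of payment.

### 3.4 Guarantee for the Algorithm

**Theorem 3.4 (Upper bound).** *If $D<D^*$, then Algorithm 1 is retaining, and*

$$\limsup\frac{\mathcal C}{\sqrt n}\le(1+\varepsilon)K(\Gamma+\varepsilon)\langle\gamma\rangle^{3/2}+\varepsilon\langle\mu\rangle .$$

*The probability that any provider leaves decays faster than every power of $1/n$. Moreover, for every $D$, Phase 1 followed by a suitable constant share is retaining and has $\mathcal C=O(H/\sqrt n)$.*

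The proof is in Appendix A.5. Letting $\varepsilon\to0$ slowly with $n$ shows that the optimal cost below the threshold is $(\mathcal C^*+o(1))\sqrt n$. The constant does not depend on $\Delta$. However small the fixed cost of rerouting is, the contract alone is optimal to leading order.

## 4 A Worked Example

Our results are asymptotic, and we report no simulations. To illustrate the formula, take identical providers with uniform default assignment, $N$ proportional to $n$, and unit-value conversions that occur with probability $p$. Let $r_{\min}=0$ and $\bar r=1/2$.

Minimizing numerically over the slope in Proposition 3.2 gives $\Gamma\approx1.11$, attained by $\tfrac12+0.55z$ clipped to $[0,1]$.

| When the share is chosen | Optimal cost per provider |
|---|---|
| Before the batch arrives | $\Omega(\sqrt H)$ |
| After it arrives, before it is served | about $1.53\sqrt N$ |
| After conversions are observed | about $1.53\sqrt{pN}$ |

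The all-or-nothing share produces the largest drift, but it is not optimal. Its ratio $v/b=\sqrt{\pi/2}$ exceeds $\Gamma$ by about 13%.

## 5 Related Work

Provider viability has mostly been studied through assignment [8, 12]. Liu et al. [11] add the common share and the cumulative-wealth departure law. They give sufficient buffers at a positive margin, and do not determine the least cost of survival. Anonymous contracts [2] concern uniform payments in a static hidden-action problem.

The closest mathematical work is on online balancing of random vectors. Bansal and Spencer [1] show that one sign per step keeps $n$ coordinates within $O(\sqrt n)$ at any prescribed time, without optimizing the constant. Wengiel [16] studies sparse vectors over long horizons. For horizons proportional to $n$, Fiedler, Jackson, Lacker and Niles-Weed [5] identify the limiting optimum for Gaussian vectors as the value of a control problem, for which they give numerical bounds. Jo and Lee [9] extend that limit beyond Gaussian entries.

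The Euclidean drift budget comes from [5], as does the idea of imitating a stationary confined diffusion. Our problem differs in that the multiplier controls variance as well as drift, the coordinates are dependent and have unequal means, and a one-sided constraint must hold throughout a horizon much longer than $n$. The objective is also different: it is the average distance to the wall. To our knowledge, neither the optimal constant nor the threshold $D^*$ was known for this problem.

Smirnov and Vershynin [14] relate the confinement of a random walk to Fisher information. The squared Airy density is known to minimize Fisher information on a half-line at a given mean [10]. Our lower-bound potential is suggested by rank-based diffusions [13]. Tang and Tsai [15] solve a survival problem in which drift can be given to individual particles directly.

## 6 Conclusion

A common revenue share becomes a targeted instrument once it may respond to the current batch. Below the threshold $D^*$, it keeps every provider at an optimal cost of $(\mathcal C^*+o(1))\sqrt n$ each, and rerouting brings no improvement at leading order. The result assumes known parameters and a positive cost per rerouted request. It leaves open the cases of hidden costs, of nearly free rerouting, and the exact order of the cost at $D=D^*$.

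## A Deferred Proofs and Auxiliary Results

Constants $C,c>0$ may depend on the fixed parameters and on $\varepsilon$, but not on $n$. The notation $\tilde O$ hides powers of $\log n$. *Negligible* means smaller than every power of $1/n$.

We continue the policy and all $n$ wealth processes past $\tau$ and past any departure. This changes neither $\mathcal A$ nor $\mathcal C$. Throughout, $G$ denotes revenue under the default assignment, and $\xi=G-\mu$.

### A.1 Batch Estimates and Airy Identities

**Lemma A.1.** *For deterministic $a\in\mathbb R^n$ and fixed $p\ge2$:*

1. *$\mathbb Ee^{|\xi_i|}\le C$, $\ \operatorname{Var}(a\cdot G)\le\sum_i\sigma_i^2a_i^2$, and $\|a\cdot\xi\|_{L^p}\le C_p\sqrt n\|a\|_\infty$.*
2. *$\|\langle a\xi^2\rangle-\langle a\sigma^2\rangle\|_{L^2}\le C\|a\|_\infty/\sqrt n$.*
3. *If $a\cdot\mu=0$, then the law of $a\cdot\hat G/\sqrt n$ is within $C\|a\|_\infty/\sqrt n$ of $\mathcal N(0,\langle\hat\sigma^2a^2\rangle)$ in Wasserstein-1 distance.*

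*Proof.* Since $Y\in[0,1]$, we have $\mathbb Ee^{G_i}\le e^{(e-1)\mu_i}$. The rest of (1) follows from independence of the requests and Rosenthal's inequality.

For (2), note that $\mathbb E\xi_i^2=\sigma_i^2-\mu_i^2/N$ and $N\ge\sum_i\mu_i\ge cn$. Deleting request $k$ changes $\sum_i a_i\xi_i^2$ by at most $C\|a\|_\infty Y_k(1+G^{(k)}_{I_k})$, where $G^{(k)}$ omits that request. The Efron–Stein inequality therefore bounds the variance of this sum by $C\|a\|_\infty^2N\,\mathbb EY^2\le Cn\|a\|_\infty^2$.

For (3), we use the mean central limit theorem [6]. A sum of independent centered variables $V_k$ with total variance $s^2>0$ is within $C\sum_k\mathbb E|V_k|^3/s^2$ of $\mathcal N(0,s^2)$ in this distance. Here $|V_k|\le\|a\|_\infty/\sqrt n$. ∎

Let $S(x)=\int_x^\infty\omega^2$. Since $\omega''=(x-\alpha)\omega$, differentiating both sides shows that $S=\omega'^2-\omega\omega''$. Integration gives

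$$m:=\int x\omega^2=\int S=2\int\omega'^2.$$

Also $\int\omega'^2=-\int\omega\omega''=\alpha-m$. Hence

$$m=\frac{2\alpha}3,\qquad \int\omega'^2=\frac\alpha3,\qquad -\psi_0'=\frac S{\omega^2}. \tag{1}$$

**Lemma A.2.** *For each $\varepsilon>0$ there is a smooth concave function $\Psi$ on $[0,1]$ with $\Psi(0)=\Psi(1)=0$ such that*

$$\int_0^1\Psi'^2\le1\qquad\text{and}\qquad\Big(\int_0^1\sqrt{(1-p)|\Psi''(p)|}\,dp\Big)^2\ge2(K-\varepsilon).$$

*Proof.* Define $\Psi_0(1-S(x))=\omega(x)^2$. This function is continuous on $[0,1]$ and vanishes at both ends. At $p=1-S(x)$ we have $\Psi_0'=2\psi_0$ and $\Psi_0''=-2S/\omega^4$. Since $dp=\omega^2dx$,

$$\int\Psi_0|\Psi_0''|=2m,\qquad \int\sqrt{(1-p)|\Psi_0''|}=\sqrt2\,m .$$

Take a smooth cutoff $0\le\chi\le1$ with compact support in $(0,1)$. Solve $\Psi''=\chi\Psi_0''/\sqrt{2m}$ with zero boundary values. Then $\Psi_0/\sqrt{2m}-\Psi$ is concave and vanishes at both ends, so it is nonnegative. It follows that $\int\Psi'^2=\int\Psi|\Psi''|\le1$.

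As $\chi\uparrow1$, the squared integral in the statement tends to $2m^2/\sqrt{2m}=2K$. ∎

### A.2 Two Constraints on Every Inexpensive Policy

Let $B=\langle|W_\tau|\rangle+\Delta Q_\tau/n$. A provider with wealth $-w<0$ stays with probability at most $e^{-\kappa w}$, so $\mathbb E[W_{i,\tau}^-;\mathcal A]\le1/\kappa$. Therefore

$$\mathbb E[B;\mathcal A]\le\mathcal C+W_0+2/\kappa. \tag{2}$$

In this subsection, we assume that the policies are retaining and that $\mathcal C\le o(H/\sqrt n)$. Put $x_t=W_t/\sqrt n$, and let $z_t$ have coordinates $(r_tG_{i,t}-c_i)/\sqrt n$.

In Appendices A.2–A.4, we abbreviate $x=x_\tau$, $r=r_{\tau+1}$ and $G=G_{\tau+1}$. Let $\mathcal F$ be generated by $\tau$ and the history up to $\tau$, and let $\varrho=\mathbb E[r^2\mid\mathcal F]^{1/2}$. The batch of period $\tau+1$ is independent of $\mathcal F$.

**Lemma A.3 (Vanishing drift).** *Suppose $F:\mathbb R^n\to\mathbb R$ has partial derivatives bounded by $C$, and that $\|F(x_t+z_{t+1})-F(x_t)\|_{L^2}\le C$ for all $t$. Then $\mathbb E[F(x+z_{\tau+1})-F(x)]\to0$.*

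*Proof.* Let $\Sigma=\sum_{t<\tau}[F(x_t+z_{t+1})-F(x_t)]$. Since $\mathbb P(\tau>t)=H\,\mathbb P(\tau=t)$, the expectation in the statement equals $\mathbb E\Sigma/H$. Moreover, $\mathbb E\Sigma^2\le C\,\mathbb E\tau^2\le CH^2$.

A rerouting changes the revenue vector by at most $2$ in $\ell_1$ norm. Telescoping therefore gives $|\Sigma|\le C\sqrt n(B+W_0)$. By (2) and $\mathbb P(\mathcal A)\to1$, we have $\Sigma/H\to0$ in probability. The $L^2$ bound upgrades this to convergence in mean. ∎

Apply the lemma to $F=\sum_ix_i/\sqrt n$ and to $F=\sum_id_ix_i/\hat\sigma_i^2$. Using Lemma A.1(1) and $\langle\mu d/\hat\sigma^2\rangle=0$, we obtain

$$\mathbb Er\to\bar r,\qquad \frac1{\sqrt n}\,\mathbb E\big[r\,(d/\hat\sigma^2)\cdot G\big]\to D^2. \tag{3}$$

**Lemma A.4 (Steering budget).** *Let $a$ be $\mathcal F$-measurable, with $a\cdot\mu=0$, $\|a\|_\infty\le C$ and $\langle\hat\sigma^2a^2\rangle\le s^2$ for a constant $s\ge0$. Along a subsequence, some $g\in\mathcal G$ satisfies*

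$$\lim\frac{\mathbb E[r\,a\cdot G]}{\sqrt n}\le s\,b(g),\qquad \sqrt{v(g)}\le\lim\mathbb E\varrho .$$

*Proof.* The share depends on the batch only through its types and default providers. We may therefore replace $G$ by $\hat G$.

Apply Lemma A.1(3) conditionally on $\mathcal F$. On an enlarged probability space, there is a standard normal $Z$ independent of $\mathcal F$ such that $a\cdot\hat G/\sqrt n$ is within $O(n^{-1/2})$ of $\langle\hat\sigma^2a^2\rangle^{1/2}Z$ in $L^1$.

Flip the sign of $Z$ on the event $\{\mathbb E[rZ\mid\mathcal F]<0\}$. The new $Z$ is still standard normal and independent of $\mathcal F$, and

$$\mathbb E[r\,a\cdot G]/\sqrt n\le s\,\mathbb E[rZ]+o(1).$$

Let $g_n(Z)=\mathbb E[r\mid Z]$. Conditional Cauchy–Schwarz gives $\|g_n\|^2=\mathbb E[r\,g_n(Z)]\le\|g_n\|\,\mathbb E\varrho$, with norms in Gaussian $L^2$. Take a weak subsequential limit $g$. It lies in $\mathcal G$ by (3). Since $b$ is weakly continuous and $v$ is weakly lower semicontinuous, both claims follow. ∎

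### A.3 Proof of Proposition 3.1

Suppose $\mathcal C\le o(\sqrt H)$ along a subsequence. Since $\sqrt H=o(H/\sqrt n)$, the limits (3) hold.

For two providers $i\ne i'$ of the same class, let $M=\sum_{t=1}^\tau r_t(G_{i,t}-G_{i',t})$. For a blind policy the summands are martingale differences. Hence

$$\mathbb EM^2=2\sigma_i^2H\,\mathbb Er^2\ge cH,$$

and Burkholder's inequality gives $\mathbb EM^4\le CH^2$. By the Paley–Zygmund inequality and $\mathbb P(\mathcal A)\to1$, we get $\mathbb E[|M|;\mathcal A]\ge c\sqrt H$.

Now take $\lfloor n_1/2\rfloor$ disjoint pairs in class 1. The sum of $|M|$ over these pairs is at most $\sum_i|W_{i,\tau}|+2Q_\tau$. Thus $\mathbb E[B;\mathcal A]\ge c\sqrt H$, which contradicts (2). ∎

### A.4 Proof of Theorem 3.3

If $\mathcal C\le o(H/\sqrt n)$ along a subsequence, then (3) and Lemma A.4 with $a=d/\hat\sigma^2$ give $D^2\le DD^*$. This proves statement 3.

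For statements 1 and 2, suppose that $\mathcal C/\sqrt n\to c_0<\infty$ along a subsequence. We show that $D<D^*$ and $c_0\ge\mathcal C^*$, passing to further subsequences as needed.

**Part 1: A rank potential.** Fix $\varepsilon\in(0,K)$, and take $\Psi$ from Lemma A.2. Let $\Theta$ be the distribution function of a smooth symmetric density supported on $[-\varepsilon,\varepsilon]$. Define

$$P_j(y)=\frac1{n_j}\sum_{i\in j}\Theta(y-x_i),\qquad k_j=\frac{\gamma_j^2}{\sigma_j^2\langle\gamma\rangle^{1/2}},\qquad F(x)=\sum_jk_jn_j\int_{\mathbb R}\Psi(P_j(y))\,dy .$$

The value of $F$ is unchanged when all coordinates of one class are shifted equally. Hence $F(x+z_{\tau+1})=F(x+r\xi/\sqrt n)$, and the same holds at every time.

The first derivative of $F$ in a direction $z$ is $w\cdot z$, and the second is $\sum_iq_iz_i^2-R(z)$. Here, for $i$ in class $j$,

$$w_i=-k_j\int\Psi'(P_j)\,\Theta'(y-x_i)\,dy,\qquad q_i=k_j\int\Psi'(P_j)\,\Theta''(y-x_i)\,dy,$$

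$$R(z)=\sum_j\frac{k_j}{n_j}\int|\Psi''(P_j)|\Big(\sum_{i\in j}z_i\Theta'(y-x_i)\Big)^2dy .$$

Both $|w_i|$ and $|q_i|$ are at most $C$.

For $1\le l\le3$, the $l$-th derivative of $P_j(y)$ in direction $z$ is at most $Cn_j^{-1}\sum_{i\in j}|z_i|^l\mathbf 1[|y-x_i|\le\varepsilon]$ in absolute value. The chain rule and Hölder's inequality then bound the $l$-th derivative of $F$ by $C\sum_i|z_i|^l$, uniformly in $x$. In particular, the increment of $F$ is at most $|w\cdot\xi|/\sqrt n+C\langle\xi^2\rangle$ in absolute value, so Lemma A.3 applies.

Within class $j$, direct integration and Jensen's inequality give

$$\sum_{i\in j}w_i=-k_jn_j\int_0^1\Psi'=0,\qquad \sum_{i\in j}w_i^2\le k_j^2n_j\int_0^1\Psi'^2\le k_j^2n_j.$$

Since $\hat\sigma_j^2k_j^2=\gamma_j/\langle\gamma\rangle$, it follows that

$$w\cdot\mu=w\cdot d=0,\qquad\langle\hat\sigma^2w^2\rangle\le1. \tag{4}$$

By Lemma A.1(1), $\mathbb ER(r\xi/\sqrt n)\le\mathbb ER(\xi)/n=O(1/n)$. The third-order Taylor remainder has mean $O(n^{-1/2})$. Lemmas A.1(2) and A.3 now yield

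$$A:=\lim\frac{-\mathbb E[r\,w\cdot G]}{\sqrt n}=\lim\tfrac12\,\mathbb E\big[\varrho^2\langle\sigma^2q\rangle\big]. \tag{5}$$

**Part 2: Low average wealth forces strong steering.** Integration by parts gives

$$\sum_{i\in j}q_i=k_jn_j\int|\Psi''(P_j)|\,P_j'^2\ \ge0.$$

Let $\mathcal E=\mathcal A\cap\{\min_ix_i\ge-\varepsilon\}$. The departure law gives $\mathbb P(\mathcal A\setminus\mathcal E)\le e^{-\kappa\varepsilon\sqrt n}$, so $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the distribution $P_j$ is supported on $[-2\varepsilon,\infty)$, and

$$\ell_j:=\int_{-2\varepsilon}^\infty(1-P_j)=2\varepsilon+\frac1{n_j}\sum_{i\in j}x_i .$$

By Cauchy–Schwarz and Lemma A.2,

$$\ell_j\int|\Psi''(P_j)|P_j'^2\ge\Big(\int\sqrt{(1-P_j)|\Psi''(P_j)|}\;P_j'\Big)^2\ge2(K-\varepsilon).$$

Put $\ell=\sum_j\phi_j\ell_j=\langle x\rangle+2\varepsilon$. A second application of Cauchy–Schwarz gives, on $\mathcal E$,

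$$\tfrac12\langle\sigma^2q\rangle\ge\frac{K-\varepsilon}{\langle\gamma\rangle^{1/2}}\sum_j\frac{\phi_j\gamma_j^2}{\ell_j}\ge\frac{(K-\varepsilon)\langle\gamma\rangle^{3/2}}{\ell}.$$

A third gives $\mathbb E[\varrho^2/\ell;\mathcal E]\ge\mathbb E[\varrho;\mathcal E]^2/\mathbb E[\ell;\mathcal E]$. By (2), $\limsup\mathbb E[\ell;\mathcal E]\le c_0+2\varepsilon$. Substituting into (5),

$$A\ge\frac{(K-\varepsilon)\langle\gamma\rangle^{3/2}\,(\lim\mathbb E\varrho)^2}{c_0+2\varepsilon}. \tag{6}$$

Since $\lim\mathbb E\varrho\ge\bar r>0$, we have $A>0$.

**Part 3: Applying the budget.** Take $a=-Aw+d/\hat\sigma^2$. By (4), $a\cdot\mu=0$ and $\langle\hat\sigma^2a^2\rangle\le A^2+D^2$. By (3) and (5), $\mathbb E[r\,a\cdot G]/\sqrt n\to A^2+D^2$.

Lemma A.4 therefore provides $g\in\mathcal G$ with $b(g)\ge\sqrt{A^2+D^2}>D$ and $v(g)\le(\lim\mathbb E\varrho)^2$. Hence $D<D^*$, and (6) gives

$$c_0+2\varepsilon\ge(K-\varepsilon)\langle\gamma\rangle^{3/2}\frac{v(g)}{\sqrt{b(g)^2-D^2}}\ge(K-\varepsilon)\langle\gamma\rangle^{3/2}\,\Gamma .$$

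Letting $\varepsilon\to0$ completes the proof. ∎

### A.5 Proof of Theorem 3.4

Write $\mathbb E_t$ for expectation conditional on the past. We use a standard drift bound in the style of Hajek [7].

**Lemma A.5.** *Let $M_t$ be adapted, let $\zeta$ be a stopping time, and let $0<m_0\le s_0$. Suppose that for $t<\zeta$ we have $\mathbb E_te^{|M_{t+1}-M_t|/s_0}\le C$, and that $\mathbb E_t[M_{t+1}-M_t]\le-m_0$ whenever $M_t>0$. If $y>0$, $M_0\le y/2$ and $T\ge1$, then*

$$\mathbb P\Big(\max_{t\le T\wedge\zeta}M_t\ge y\Big)\le C'Te^{-cm_0y/s_0^2}.$$

*Proof.* Take $\vartheta=c'm_0/s_0^2$ with $c'$ small. Taylor's theorem gives $\mathbb E_te^{\vartheta M_{t+1}}\le e^{\vartheta M_t}$ when $M_t>0$. When $M_t\le0$, the left side is at most $C$. Thus $e^{\vartheta M_t}-Ct$ is a supermartingale up to time $\zeta$, and optional stopping gives the bound. ∎

Let $T=\lceil H\Lambda\rceil$, so that $\mathbb P(\tau>T)$ is negligible. Let $\zeta$ be the Phase 2 time at which the algorithm aborts.

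**Part 1: The regularized diffusion.** Standard Airy asymptotics give $\psi_0(x)\sim1/x$ and $\psi_0'(x)\sim-1/x^2$ at $0$. At infinity, they give $\psi_0(x)\sim-\sqrt x$ and $\psi_0'(x)\sim-1/(2\sqrt x)$. Also $\psi_0'=x-\alpha-\psi_0^2$, and $\psi_0'<0$ by (1). For large $n$, it follows that:

- $\psi'$, $\psi''$ and $\psi'''$ are $\tilde O(1)$;
- $\psi'\le-\lambda$ for some $\lambda>0$ with $1/\lambda=\tilde O(1)$;
- $\psi\ge\Lambda/2$ on $(-\infty,1/\Lambda]$, and $\psi\le-1$ on $[\Lambda,\infty)$.

Scale the density of $\nu$ so that it equals $\omega^2$ on $[1/\Lambda,\Lambda]$. At $1/\Lambda-y$, for $y\ge0$, it is at most $C\Lambda^{-2}e^{-\Lambda y}$, while $|\psi|\le C(\Lambda+\Lambda^2y)$. At $\Lambda+y$ it is at most $\omega(\Lambda)^2e^{-2y}$, and $\omega(\Lambda)$ is negligible. The two tails therefore contribute $o(1)$ to the integral of $1+|x|+\psi^2$. By (1),

$$\nu(x)\to2\alpha/3,\qquad \nu(\psi^2)\to\alpha/3,\qquad\nu(\psi)=0, \tag{7}$$

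where the last identity holds because $2\psi$ is the logarithmic derivative of the density. The same estimates show that each moment of $\nu$ is bounded, and that $\nu$ has negligible mass outside $[-\theta/2,\Lambda]$.

Let $\mathsf P_t$ be the semigroup of $dX=\psi(X)\,dt+d\mathsf B$, where $\mathsf B$ is a Brownian motion. It preserves $\nu$, and its generator is $\mathcal Lf=\frac12f''+\psi f'$.

The derivative of the flow with respect to its starting point is $\exp\int_0^t\psi'(X_s)\,ds\le e^{-\lambda t}$. Each of two further differentiations costs a factor $\tilde O(1)$. Hence, if $f'$, $f''$ and $f'''$ are $\tilde O(1)$, then

$$\|(\mathsf P_tf)^{(l)}\|_\infty\le\tilde O(1)\,e^{-\lambda t},\qquad l=1,2,3. \tag{8}$$

**Part 2: One period.** Before time $\zeta$, we have $a\cdot\mu=0$ and $\|a\|_\infty=\tilde O(1)$. Let $U$ be the argument of $g$ in step 3. By Lemma A.1(3), its conditional law is within $\tilde O(n^{-1/2})$ of $\mathcal N(0,1)$. The share is feasible for large $n$, and

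$$\mathbb E_tr=\bar r-n^{-1/4}\operatorname{sgn}J+\tilde O(n^{-1/2}),\qquad \mathbb E_tr^2=v+O(n^{-1/4}). \tag{9}$$

Let $V=a_{I_1}\hat Y_1/\sqrt n$ be the first request's contribution to $U$. It is centered and independent of $U-V$. With $\bar g(y)=\mathbb E_tg(U-V+y)$, symmetry of the requests gives

$$\mathbb E_t[r\xi_i]=N\operatorname{Cov}_t\big(\bar g(V),\ \hat Y_1\mathbf 1[I_1=i]\big).$$

We have $\bar g(V)=\bar g(0)+\bar g'(0)V+\tilde O(1/n)$, and

$$\bar g'(0)=\mathbb Eg'(Z)+\tilde O(n^{-1/2})=b+\tilde O(n^{-1/2}).$$

Since $N\,\mathbb E[\hat Y_1;I_1=i]=\mu_i$, the remainder contributes $\tilde O(1/n)$. Therefore

$$\mathbb E_t[r\xi_i]=b\hat\sigma_i^2a_i/\sqrt n+\tilde O(1/n).$$

Put $h_i=v\sigma_i^2/(L_i^2n)$. Substituting into step 4 gives

$$X_{i,t+1}-X_{i,t}=\frac{r\xi_i}{L_i\sqrt n}+\tilde O(1/n),\qquad \mathbb E_t[X_{i,t+1}-X_{i,t}]=h_i\psi(X_{i,t})+O(n^{-1-c}). \tag{10}$$

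**Part 3: Confinement.** Apply Lemma A.5 as follows. The first row uses the positive drift under full subsidy, and the other rows use (9) and (10).

| Process | $s_0$ | $m_0$ | $y$ |
|---|---|---|---|
| $W_0-W_{i,t}$ in Phase 1 | $1$ | $c$ | $W_0/2$ |
| $-X_{i,t}$ | $C/\sqrt n$ | $c\Lambda/n$ | $\theta$ |
| $X_{i,t}-\Lambda$ | $C/\sqrt n$ | $c/n$ | $\Lambda$ |
| $\pm J_t$ | $1$ | $n^{-1/4}/2$ | $n^{1/3}$ |

Outside a negligible event, all wealths are at least $W_0/2$ during Phase 1, and

$$X_{i,t}\in[-\theta,2\Lambda],\qquad|J_t|\le n^{1/3}\qquad\text{for all }i\text{ and all }t\le T\wedge\zeta. \tag{11}$$

By Bernstein's inequality, outside a further negligible event we also have $W_{i,T_1}=\sqrt n\,\mu_i(\Lambda^2+\varepsilon)+O(n^{1/3})$ for all $i$.

**Part 4: Class averages stay in equilibrium.** Fix a class $j$, a time $t\le T$, and a function $f$ as in (8). Write $h$ for the common value of $h_i$ in this class. For $k\le t$, define

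$$\Xi_k=\frac1{n_j}\sum_{i\in j}\mathsf P_{(t-k)h}f(X_{i,k}).$$

Then $\Xi_t$ is the class average of $f$ at time $t$. The variable $\Xi_0$ is an i.i.d. average with mean $\nu(f)$, so $\|\Xi_0-\nu(f)\|_{L^p}=\tilde O(n^{-1/2})$ for each fixed $p$.

For $k<t\wedge\zeta$, put $u=\mathsf P_{(t-k-1)h}f$ and $\epsilon_k=e^{-\lambda(t-k-1)h}$. By (8) and Dynkin's formula, on $[-\theta,2\Lambda]$,

$$\mathsf P_hu=u+h\mathcal Lu+\tilde O(\epsilon_kn^{-3/2}).$$

Next, expand $u(X_{i,k+1})$ to second order about $X_{i,k}$ and average over the class. We evaluate the conditional mean of the linear term by (10), and that of the quadratic term by (9), (10) and Lemma A.1(2). Their sum is the class average of $h\mathcal Lu$, up to $O(\epsilon_kn^{-1-c})$. The cubic remainder has mean $\tilde O(\epsilon_kn^{-3/2})$. Consequently,

$$|\mathbb E_k[\Xi_{k+1}-\Xi_k]|\le C\epsilon_kn^{-1-c}.$$

The same expansion and Lemma A.1(1) bound the conditional $L^p$ norm of $\Xi_{k+1}-\Xi_k$ by $\tilde O(\epsilon_k/n)$.

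We have $\sum_k\epsilon_k^2\le\sum_k\epsilon_k=\tilde O(n)$. So the total drift of $\Xi$ up to time $t\wedge\zeta$ is $\tilde O(n^{-c})$. By Burkholder's inequality, its martingale part has $L^p$ norm $\tilde O(n^{-1/2})$. Since $p$ is arbitrary, Markov's inequality and a union bound over $t$ show that, outside a negligible event,

$$\max_{t\le T\wedge\zeta}\Big|\frac1{n_j}\sum_{i\in j}f(X_{i,t})-\nu(f)\Big|=o(1). \tag{12}$$

We use (12) for $f(x)=x$, for $f=\psi$, and for $f=\chi\psi^2$. Here $0\le\chi\le1$ is a smooth cutoff that equals $1$ on $[-\theta,2\Lambda]$ and vanishes at distance one from that interval.

**Part 5: The algorithm does not abort.** In the inner product with weights $\hat\sigma_i^{-2}$, the vector $\beta+d-\mu\bar\beta$ is the orthogonal projection of $\beta+d$ onto the complement of $\mu$. Hence (7), (11) and (12) give, for $t\le T\wedge\zeta$,

$$b^2s^2\le\Big\langle\frac{(\beta+d)^2}{\hat\sigma^2}\Big\rangle\le\frac\alpha3v^2\Big\langle\frac{\gamma^3}{L^2}\Big\rangle+D^2+o(1)=\frac{b^2-D^2}{(1+\varepsilon)^2}+D^2+o(1).$$

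The cross term is $o(1)$ because $d$ is constant on classes and $\nu(\psi)=0$. Thus $s^2<1$ for large $n$. Together with (11), this rules out both abort conditions at time $T\wedge\zeta$. Hence $\zeta>T$ outside a negligible event.

**Part 6: Survival and cost.** Comparing increments with step 4 shows that

$$W_{i,T_1+t}-\sqrt n\big[L_iX_{i,t}+\varepsilon\mu_i+e_t(\mu_i\Lambda^2-L_iX_{i,0})\big]-\mu_iJ_t$$

does not depend on $t\le\zeta$. By Part 3, it is $O(n^{1/3})$.

On the good event constructed above, the bracket is at least $\varepsilon\mu_i-L_i\theta\ge\varepsilon\mu_i/2$. All wealths are therefore at least $c\sqrt n$ in Phase 2, and at least $\Lambda/2$ throughout. A union bound shows that the probability of a departure is at most $nTe^{-\kappa\Lambda/2}$ plus a negligible term. So $\mathbb P(\mathcal A^c)$ is negligible.

If $T_1+T_2\le\tau\le T$, then on the good event

$$\frac{\langle W_\tau\rangle}{\sqrt n}=\frac{2\alpha}3\langle L\rangle+\varepsilon\langle\mu\rangle+o(1)\le(1+\varepsilon)K(\Gamma+\varepsilon)\langle\gamma\rangle^{3/2}+\varepsilon\langle\mu\rangle+o(1).$$

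The event $\tau<T_1+T_2$ has probability $O(n^{-\eta/2})$, and on the good event wealths at those times are $\tilde O(\sqrt n)$. It therefore contributes $o(\sqrt n)$ to $\mathcal C$. Negligible events contribute $o(1)$, because $\|\langle W_\tau\rangle-W_0\|_{L^2}\le CH$. This proves the claims about Algorithm 1.

For the last claim, follow Phase 1 with the constant share $\bar r+C_0/\sqrt n$, where $C_0\mu_i-d_i\ge1$ for all $i$. Apply Lemma A.5 to $W_{i,T_1}-W_{i,T_1+t}$ with $s_0=1$, $m_0=n^{-1/2}$ and $y=\sqrt n\,\Lambda$. Departures again have negligible probability. The expected overpayment per provider is $\tilde O(\sqrt n)+O(H/\sqrt n)=O(H/\sqrt n)$. ∎
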